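\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ot}{\otimes}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\BC}{\mathcal B}
\newcommand{\CC}{\mathcal C}
\newcommand{\DC}{\mathcal D}
\newcommand{\HC}{\mathcal H}
\newcommand{\IC}{\mathcal I}
\newcommand{\MC}{\mathcal M}
\newcommand{\NC}{\mathcal N}
\newcommand{\OC}{\mathcal O}
\newcommand{\PC}{\mathcal P}
\newcommand{\QC}{\mathcal Q}
\newcommand{\RC}{\mathcal R}
\newcommand{\TC}{\mathcal T}
\newcommand{\Xs}{\mathsf X}
\newcommand{\Ys}{\mathsf Y}

\title{Capacities of the platypus channels\\ without semidefinite programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

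\begin{abstract}
The platypus channels of Leditzky, Leung, Siddhu, Smith and Smolin have private
and classical capacity equal to one bit, and both capacities obey a strong
converse. Earlier proofs verify a certificate for a semidefinite programming
bound. We derive the theorem from the fact that a pure state is dominated by the
projector onto any subspace containing it. The proof takes a few lines, covers
all parameters and dimensions, and shows that the optimal probability of
decoding one of $K$ messages after $n$ uses is $\min\{1,2^n/K\}$, even with
classical feedback. We also give short proofs of the known entanglement-assisted
capacity, of the known analytic upper bound on the quantum capacity and,
assuming the spin alignment conjecture, of the single-letter formula for the
quantum capacity.
\end{abstract}

\section{Introduction}

A noisy quantum channel can carry classical, private or quantum information, at
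optimal rates $\CC$, $\PC$ and $\QC$. These rates are rarely known. A converse
has to control inputs that are entangled over many channel uses, and such inputs
can outperform product inputs \cite{Hastings}.

The platypus channels are an exception. Leditzky, Leung, Siddhu, Smith and
Smolin \cite{LLSSS} showed that a qutrit family $\NC_s$ and a $d$-dimensional
family $\MC_d$ satisfy $\PC=\CC=1$ with a strong converse, while $\QC<1$ apart
from degenerate cases. The qutrit channel had appeared in
\cite{WangDuan,Siddhu}, and its classical capacity was first found by Wang, Xie
and Duan \cite{WXD}. Wu, Zhao and Ma \cite{WZM} treated a family $\OC$ containing
both $\NC_s$ and $\MC_d$, and Wu and Zhou \cite{WuZhou} treated a version with
more blocks.

The converses in \cite{LLSSS,WXD,WZM,WuZhou} all rest on the general strong
converse theorem of \cite{WXD}, which is phrased as a semidefinite program (SDP).
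To apply it, one finds an auxiliary bipartite operator and checks four matrix
inequalities involving partial transposes. We know of no earlier proof that
avoids this program.

This paper gives one. The input space of $n$ platypus channels splits into $2^n$
orthogonal blocks, and the channel is constant on each block. That alone limits
the receiver to $n$ bits, however the sender superposes the blocks.

\subsection{Main results}

Theorem~\ref{thm:main} states that every platypus channel satisfies
\[
\PC^{(1)}(\OC)=\PC(\OC)=\chi(\OC)=\CC(\OC)=1,
\]
with an exponential strong converse for both capacities. It contains Theorems~6
and~9 of \cite{LLSSS}. The converse consists of Lemma~\ref{lem:dom} and the single
line \eqref{eq:count}. Neither it nor the matching code relies on an outside
result. The standard coding theorems enter only to identify the single-letter
quantities $\PC^{(1)}$ and $\chi$ with the capacities.

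The same blocks give short proofs of the companion results in \cite{LLSSS}: the
feedback-assisted and entanglement-assisted capacities, the analytic upper bound
on $\QC$, and the equality $\QC=\QC^{(1)}$. As in \cite{LLSSS}, this last
equality is conditional on the spin alignment conjecture. Nothing else here
depends on that conjecture.

\subsection{Structure of the paper}

Sections~\ref{sec:prelim} and~\ref{sec:def} fix notation and define the channels.
Section~\ref{sec:pc} proves the main theorem. Sections~\ref{sec:qbound}
and~\ref{sec:ci} concern the quantum capacity and are not needed for it.
Section~\ref{sec:disc} compares the arguments with earlier work.

\section{Preliminaries}\label{sec:prelim}

We write $[\psi]=\ket\psi\bra\psi$ and take logarithms in base $2$. The von
Neumann, Shannon and binary entropies are $S$, $H$ and $h$. An isometry
$V\colon\HC_a\to\HC_b\ot\HC_c$ defines a channel $\BC(X)=\Tr_c VXV^\dagger$ to the
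receiver and a complementary channel $\BC^c(X)=\Tr_b VXV^\dagger$ to the
environment. The identity map on operators is $\IC$. The coding theorems quoted
below can be found in \cite{Wilde}.

\subsection{Classical and private capacities}

A code for $K$ messages and $n$ uses consists of states $\rho_1,\dots,\rho_K$ on
$\HC_a^{\ot n}$ and a measurement $\{\Lambda_k\}$ on $\HC_b^{\ot n}$. Its rate is
$\frac1n\log K$ and its success probability is
\[
p_{\rm succ}=\frac1K\sum_{k=1}^K\Tr\bigl[\Lambda_k\,\BC^{\ot n}(\rho_k)\bigr].
\]
The classical capacity $\CC(\BC)$ is the supremum of rates attainable with
$p_{\rm succ}\to1$. For the private capacity $\PC(\BC)$, the states
$(\BC^c)^{\ot n}(\rho_k)$ must in addition become independent of $k$, and the
error of a code is the larger of $1-p_{\rm succ}$ and its secrecy error. A
capacity has the \emph{strong converse property} if the error tends to $1$ at
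every larger rate.

The Holevo information $\chi(\BC)$ and the private information $\PC^{(1)}(\BC)$
are the maxima of $I(\mathsf x;b)$ and of $I(\mathsf x;b)-I(\mathsf x;c)$ over
input ensembles for one use. Both are achievable rates, so
\begin{equation}\label{eq:chain}
\PC^{(1)}\le\PC\le\CC,\qquad \PC^{(1)}\le\chi\le\CC .
\end{equation}

\subsection{Quantum and entanglement-assisted capacities}

The quantum capacity $\QC(\BC)$ is the supremum of rates $\frac1n\log K$ at which
a maximally entangled state of rank $K$ can be shared with fidelity tending to
$1$. Put $\Delta(\BC,\rho)=S(\BC(\rho))-S(\BC^c(\rho))$ and
$\QC^{(1)}(\BC)=\max_\rho\Delta(\BC,\rho)$. The quantum capacity and the
entanglement-assisted classical capacity $\CC_E$ satisfy
\begin{equation}\label{eq:coding}
\QC(\BC)=\sup_n\tfrac1n\QC^{(1)}(\BC^{\ot n}),\qquad
\CC_E(\BC)=\max_\rho\,\bigl[S(\rho)+\Delta(\BC,\rho)\bigr].
\end{equation}

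\section{Definition of channels}\label{sec:def}

\subsection{The platypus family}

Let $d\ge2$, $\HC_a=\HC_b=\mathbb C^d$ and $\HC_c=\mathbb C^{d-1}$. Given
$0\le\mu_0\le\dots\le\mu_{d-2}$ with $\sum_j\mu_j^2=1$, the channel $\OC$ is
generated by
\begin{equation}\label{eq:iso}
V\ket0=\sum_{j=0}^{d-2}\mu_j\ket j\ot\ket j,\qquad
V\ket{j+1}=\ket{d-1}\ot\ket j\quad(0\le j\le d-2).
\end{equation}
Complex or unordered $\mu_j$ reduce to this case by changes of basis. Set
$\lambda=\mu_{d-2}^2$ and let $\Upsilon=\sum_j\mu_j^2[j]$, a state on $\HC_c$.

The channel $\NC_s$, $0\le s\le1/2$, is the case $d=3$,
$(\mu_0^2,\mu_1^2)=(s,1-s)$, and has $\lambda=1-s$. The channel $\MC_d$ is the
case of equal $\mu_j$, and has $\lambda=1/(d-1)$.

\subsection{Blocks}

Split $\HC_a=\HC_0\oplus\HC_1$, where $\HC_0$ is spanned by $\ket0$ and $\HC_1$ by
$\ket1,\dots,\ket{d-1}$. Call the projectors $P_0$ and $P_1$. Define two states
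on $\HC_b$ with orthogonal supports,
\[
\sigma_0=\sum_{j=0}^{d-2}\mu_j^2[j],\qquad \sigma_1=[d-1].
\]
By \eqref{eq:iso}, $\OC(X)=\Tr(X)\,\sigma_x$ for every operator $X$ on $\HC_x$,
where $x=0,1$.

For a string $x\in\{0,1\}^n$, let $\HC_x$, $P_x$ and $\sigma_x$ be the
corresponding tensor products. The $2^n$ \emph{blocks} $\HC_x$ are orthogonal and
span $\HC_a^{\ot n}$. Every operator on $\HC_x$ is a linear combination of product
operators, so
\begin{equation}\label{eq:const}
\OC^{\ot n}(X)=\Tr(X)\,\sigma_x\qquad\text{for every operator $X$ on $\HC_x$.}
\end{equation}

\section{Private and classical capacities}\label{sec:pc}

\subsection{Unassisted capacities}

For the lower bound we use the code of \cite{LLSSS,WZM}. Encode a bit as $[0]$ or
as $\sum_j\mu_j^2[j+1]$. The receiver gets $\sigma_0$ or $\sigma_1$ and decodes
without error. The environment gets $\Upsilon$ in both cases. Each use therefore
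carries one perfectly private bit, and
\begin{equation}\label{eq:lower}
\PC(\OC)\ge1,\qquad\PC^{(1)}(\OC)\ge1 .
\end{equation}
The upper bound comes from the following observation.

\begin{lemma}\label{lem:dom}
Every state $\rho$ on $\HC_a^{\ot n}$ satisfies
$\OC^{\ot n}(\rho)\le(\sigma_0+\sigma_1)^{\ot n}$.
\end{lemma}

\begin{proof}
By convexity we may take $\rho=[\psi]$. Write $\ket\psi=\sum_xc_x\ket{\psi_x}$ with
unit vectors $\ket{\psi_x}\in\HC_x$. These vectors are orthonormal, so
$\sum_x[\psi_x]$ is the projector onto a subspace containing $\ket\psi$. Hence
$[\psi]\le\sum_x[\psi_x]$. Applying the positive map $\OC^{\ot n}$ and using
\eqref{eq:const} gives
$\OC^{\ot n}([\psi])\le\sum_x\sigma_x=(\sigma_0+\sigma_1)^{\ot n}$.
\end{proof}

\begin{theorem}\label{thm:main}
For every platypus channel $\OC$, in particular for $\NC_s$ with $s\in[0,1/2]$ and
$\MC_d$ with $d\ge2$,
\[
\PC^{(1)}(\OC)=\PC(\OC)=\chi(\OC)=\CC(\OC)=1 .
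\]
The largest success probability of a code for $K$ messages and $n$ uses is
$\min\{1,2^n/K\}$. Both $\PC(\OC)$ and $\CC(\OC)$ have the strong converse
property.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:dom} and $\sum_k\Lambda_k=I$, every code satisfies
\begin{equation}\label{eq:count}
p_{\rm succ}\le\frac1K\sum_k\Tr\bigl[\Lambda_k(\sigma_0+\sigma_1)^{\ot n}\bigr]
=\frac1K\Tr(\sigma_0+\sigma_1)^{\ot n}=\frac{2^n}{K}.
\end{equation}
At a rate $R>1$ this is $2^{-n(R-1)}$. A private code is a classical code with an
extra requirement, so the same bound applies to it. With \eqref{eq:lower}, this
proves $\PC=\CC=1$ and both strong converses. The values of $\PC^{(1)}$ and $\chi$
then follow from \eqref{eq:chain}. Finally, the code above sends $2^n$ messages
without error, so it attains $\min\{1,2^n/K\}$.
\end{proof}

\subsection{Assisted capacities}

Classical feedback is handled by the usual device of fixing the transcript.

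\begin{corollary}\label{cor:feedback}
The bound $p_{\rm succ}\le2^n/K$ still holds if the receiver may send classical
messages to the sender between channel uses, provided they share no initial
entanglement. The feedback-assisted classical and private capacities of $\OC$
therefore equal $1$.
\end{corollary}

\begin{proof}
Fix any shared randomness, and let $y$ be the list of all feedback messages. The
receiver's successive operations combine into one measurement
$\{\Lambda_{k,y}\}$ on $\HC_b^{\ot n}$, whose outcome is the final guess together
with $y$. For fixed $k$ and $y$, the sender applies a fixed sequence of channels
to her own systems, and this sequence defines a state $\rho_{k,y}$ of the $n$
inputs. Her operations commute with the receiver's, so
\[
p_{\rm succ}=\frac1K\sum_{k,y}\Tr\bigl[\Lambda_{k,y}\,\OC^{\ot n}(\rho_{k,y})\bigr].
\]
Now argue as in \eqref{eq:count}.
\end{proof}

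The next result and Section~\ref{sec:ci} use one more property of the blocks. Put
$\Pi_1=[d-1]$ and $\Pi_0=I-\Pi_1$ on $\HC_b$. Then $VP_x=(\Pi_x\ot I)V$ for
$x=0,1$. Pinching the input by the $P_x$ thus amounts to pinching the receiver's
system by the $\Pi_x$. This cannot lower the receiver's entropy, and it leaves the
environment unchanged. Also, $\OC^c$ maps $[0]$ to $\Upsilon$ and acts on $\HC_1$ by
the relabeling $\ket{j+1}\mapsto\ket j$. So for any state $\rho$ on
$\HC_a^{\ot n}$, with $p_x=\Tr P_x\rho$,
\begin{equation}\label{eq:pinch}
S\bigl(\OC^{\ot n}(\rho)\bigr)\le S\Bigl(\sum_xp_x\sigma_x\Bigr),\qquad
(\OC^c)^{\ot n}(\rho)=\sum_xp_x\,\omega_x\ot\Upsilon^{\ot(n-|x|)} .
\end{equation}
Here $|x|$ is the number of ones in $x$. The state $\omega_x$ is the relabeled
block $P_x\rho P_x/p_x$, placed on the positions with $x_i=1$.

\begin{theorem}\label{thm:ea}
Every platypus channel has $\CC_E(\OC)=2$.
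\end{theorem}

\begin{proof}
Take $n=1$ in \eqref{eq:pinch} and put $u=p_1$. Pinching and concavity give
\begin{align*}
S(\rho)&\le h(u)+uS(\omega_1),\\
S(\OC(\rho))&\le h(u)+(1-u)S(\Upsilon),\\
S(\OC^c(\rho))&\ge(1-u)S(\Upsilon)+uS(\omega_1).
\end{align*}
Hence $S(\rho)+\Delta(\OC,\rho)\le2h(u)\le2$. Equality holds throughout for the
equal mixture of the two code states. The claim follows from \eqref{eq:coding}.
\end{proof}

\section{Quantum capacity bounds}\label{sec:qbound}

Let $\TC$ be the transpose in the computational basis. We use the transposition
method of Holevo and Werner \cite{HW}, and include its short proof. The norm that
it requires can be read off from the blocks.

\begin{theorem}\label{thm:Q}
Every platypus channel has $\QC(\OC)\le\log(1+\sqrt\lambda)$. In particular,
\[
\QC(\NC_s)\le\log\bigl(1+\sqrt{1-s}\bigr),\qquad
\QC(\MC_d)\le\log\Bigl(1+\frac1{\sqrt{d-1}}\Bigr).
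\]
\end{theorem}

\begin{proof}
Put $A=\ket{d-1}\bra0$ and $B=\sum_j\mu_j\ket j\bra{j+1}$, and let $\DC$ be the
channel $X\mapsto\Tr(P_0X)\sigma_0+\Tr(P_1X)\sigma_1$. By \eqref{eq:iso},
$\OC(\ket0\bra{j+1})=\mu_j\ket j\bra{d-1}$. Together with \eqref{eq:const}, this gives
\[
(\TC\circ\OC)(X)=\DC(X)+AXB^\dagger+BXA^\dagger .
\]
Let $\psi,\varphi$ be unit vectors on $\HC_r\ot\HC_a$, for any reference system
$\HC_r$. Channels do not increase the trace norm, $A^\dagger A=P_0$, and
$B^\dagger B\le\lambda P_1$. By Cauchy--Schwarz,
\[
\bigl\|(\IC\ot\TC\circ\OC)(\ket\psi\bra\varphi)\bigr\|_1
\le1+\sqrt\lambda\,\bigl(\|P_0\psi\|\,\|P_1\varphi\|+\|P_1\psi\|\,\|P_0\varphi\|\bigr)
\le1+\sqrt\lambda .
\]
By the singular value decomposition, $\IC\ot\TC\circ\OC$ therefore multiplies the
trace norm of any operator by at most $1+\sqrt\lambda$.

Now consider a code with input state $\rho$ on $\HC_r\ot\HC_a^{\ot n}$, decoder
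$\RC$ and final state $\tau=(\IC\ot\RC\circ\OC^{\ot n})(\rho)$. The map
$\RC'=\TC\circ\RC\circ\TC$ is a channel, and
\[
(\IC\ot\TC)(\tau)=\bigl(\IC\ot\RC'\circ(\TC\circ\OC)^{\ot n}\bigr)(\rho).
\]
Applying the $n$ factors one at a time shows that this operator has trace norm at
most $(1+\sqrt\lambda)^n$. If $\phi$ is maximally entangled of rank $K$, then
$(\IC\ot\TC)([\phi])$ has operator norm $1/K$. Thus
\[
\bra\phi\tau\ket\phi=\Tr\bigl[(\IC\ot\TC)([\phi])\,(\IC\ot\TC)(\tau)\bigr]
\le(1+\sqrt\lambda)^n/K,
\]
which tends to $0$ at every rate above $\log(1+\sqrt\lambda)$.
\end{proof}

\begin{corollary}
If $\lambda<1$, then $\QC(\OC)<\PC(\OC)$. This covers $\NC_s$ for $s\in(0,1/2]$ and
$\MC_d$ for $d\ge3$.
\end{corollary}

\section{Coherent information and spin alignment}\label{sec:ci}

The \emph{spin alignment conjecture} \cite[Sec.~6]{LLSSS} asserts that, for every
$n$ and every distribution $(p_x)$, the entropy of
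$\sum_xp_x\,\omega_x\ot\Upsilon^{\ot(n-|x|)}$ is least when each $\omega_x$ equals
$[d-2]^{\ot|x|}$. We follow the reduction in \cite{LLSSS}, but finish with a
classical entropy inequality in place of the theory of degradable channels.

\begin{theorem}\label{thm:ci}
Every platypus channel has $\QC^{(1)}(\OC)=q>0$, where
\[
q=\max_{0\le u\le1}\ \bigl(u+(1-u)\lambda\bigr)\,
h\Bigl(\frac{u}{u+(1-u)\lambda}\Bigr).
\]
If the spin alignment conjecture holds for $\Upsilon$, then also $\QC(\OC)=q$.
\end{theorem}

\begin{proof}
Let $W$ be the classical channel that sends $0$ to $j$ with probability $\mu_j^2$,
and sends $1$ to $d-2$. For one use with input $\Xs$, output $\Ys$ and
$\Pr(\Xs=1)=u$, only the output $d-2$ leaves $\Xs$ uncertain. So $H(\Xs|\Ys)$ is
the function maximized in the statement, and it is positive for $0<u<1$.

Given $\rho$ on $\HC_a^{\ot n}$, draw $\Xs$ from $(p_x)$ and pass it through $n$
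independent copies of $W$ to obtain $\Ys$. The $\sigma_x$ have orthogonal
supports, so $S(\sum_xp_x\sigma_x)=H(\Xs)+H(\Ys|\Xs)$. The aligned mixture is
diagonal and has entropy $H(\Ys)$. If the conjecture holds for this $n$, then
\eqref{eq:pinch} gives
\[
\Delta(\OC^{\ot n},\rho)\le H(\Xs)+H(\Ys|\Xs)-H(\Ys)=H(\Xs|\Ys)
\le\sum_{i=1}^nH(\Xs_i|\Ys_i)\le nq .
\]
For $n=1$ and $\rho=(1-u)[0]+u[d-1]$, direct evaluation gives
$\Delta(\OC,\rho)=H(\Xs|\Ys)$, so $\QC^{(1)}(\OC)\ge q$. With \eqref{eq:coding},
this proves the conditional statement.

For $n=1$ the conjecture is true. By Ky Fan's maximum principle, the sum of the
$k$ largest eigenvalues of $(1-u)\Upsilon+u\,\omega$ is at most $u$ plus the same
sum for $(1-u)\Upsilon$. The choice $\omega=[d-2]$ attains this bound for every $k\ge1$,
and entropy is Schur-concave. Hence $\QC^{(1)}(\OC)=q$ unconditionally.
\end{proof}

\section{Discussion of capacities of the platypus channels}\label{sec:disc}

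For $\lambda<1$, the unconditional results above combine into
\[
0<\QC^{(1)}\le\QC\le\log\bigl(1+\sqrt\lambda\bigr)<1=\PC^{(1)}=\PC=\chi=\CC<\CC_E=2 .
\]
These values and bounds were known. The proofs relate to earlier work as follows.

\begin{itemize}
\item The operator $\sigma_0+\sigma_1$ already appears as half of the SDP
certificate in \cite{LLSSS}, which follows \cite{WXD}. The other half is a
bipartite operator whose role is to make the bound pass to tensor powers.
Lemma~\ref{lem:dom} does not need it, because being constant on blocks passes to
tensor powers by itself.

\item The two elementary steps are old. The inequality $[\psi]\le\sum_x[\psi_x]$
is a weighted form of Hayashi's pinching inequality \cite{Hayashi}. The
normalization of each $\psi_x$ matters: it removes the weights $|c_x|^2$, so the
dominating operator does not depend on the codeword. The estimate
\eqref{eq:count} is the argument behind Nayak's bound \cite{Nayak}. Dominating all
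outputs by one operator also underlies the converses in \cite{WFT} and the dual
form of the communication value \cite{CGDJ}. Our contribution is to observe that
the blocks of $\OC^{\ot n}$ supply such an operator directly.

\item The converse uses only \eqref{eq:const}. So any channel that is constant on
each of $m$ orthogonal subspaces spanning its input satisfies
$p_{\rm succ}\le m^n/K$. This also gives the upper bound on the classical and
private capacities in \cite[Thm.~3]{WuZhou}.

\item In \cite{LLSSS}, feedback is treated by invoking a further theorem about the
SDP bound \cite{Ding}. Theorem~\ref{thm:ea} is due to \cite{WangDuan} for $\NC_s$;
see \cite{WZM} for $\OC$.

\item The bound of Theorem~\ref{thm:Q} was announced for $\NC_s$ in \cite{WXD},
proved with SDP certificates in \cite{LLSSS}, and extended to $\OC$ in \cite{WZM}.
A general bound with separate diagonal and off-diagonal terms appears in
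\cite[Thm.~2]{WuZhou}. Leditzky et al.\ also show that a second SDP has the same
value for $\NC_s$. No capacity statement needs this, and we do not reprove it.

\item We do not prove the spin alignment conjecture. Its analogue for R\'enyi
entropies of integer order at least two holds \cite{AK}, a strengthening to
majorization is false \cite{SongChen}, and the case $n\le3$ holds \cite{Mitra}.
Mitra \cite{Mitra} cites a preprint of Tripodo \cite{Tripodo} whose title
announces exact additivity of coherent information for platypus channels. We know
that preprint only through this citation and do not use it.
\end{itemize}

\section{Concluding remarks}

A platypus channel has classical capacity one because it is constant on each of
two complementary orthogonal subspaces. Its private capacity is also one because
each subspace contains a state that gives the environment $\Upsilon$, while the
receiver can tell the two subspaces apart. Both facts can be checked on a single
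use of the channel. The exact quantum capacity depends in addition on how the
environment's states from different blocks overlap, which Lemma~\ref{lem:dom}
does not address.

\begin{thebibliography}{99}

\bibitem{LLSSS} F.~Leditzky, D.~Leung, V.~Siddhu, G.~Smith and J.~A.~Smolin,
The platypus of the quantum channel zoo, \emph{IEEE Trans. Inf. Theory}
\textbf{69}, 3825 (2023); arXiv:2202.08380.

\bibitem{Hastings} M.~B.~Hastings, Superadditivity of communication capacity using
entangled inputs, \emph{Nat. Phys.} \textbf{5}, 255 (2009).

\bibitem{WangDuan} X.~Wang and R.~Duan, Separation between quantum Lov\'asz number
and entanglement-assisted zero-error classical capacity, \emph{IEEE Trans. Inf.
Theory} \textbf{64}, 1454 (2018).

\bibitem{Siddhu} V.~Siddhu, Entropic singularities give rise to quantum
transmission, \emph{Nat. Commun.} \textbf{12}, 5750 (2021).

\bibitem{WXD} X.~Wang, W.~Xie and R.~Duan, Semidefinite programming strong converse
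bounds for classical capacity, \emph{IEEE Trans. Inf. Theory} \textbf{64}, 640
(2018).

\bibitem{WZM} Z.~Wu, Q.~Zhao and Z.~Ma, Superadditivity of quantum capacity in
simple channels, \emph{Phys. Rev. A} \textbf{112}, 032615 (2025);
arXiv:2505.24661.

\bibitem{WuZhou} Z.~Wu and S.-Q.~Zhou, Extreme capacities in generalized direct sum
channels, arXiv:2510.10711.

\bibitem{Wilde} M.~M.~Wilde, \emph{Quantum Information Theory}, 2nd ed., Cambridge
University Press (2017).

\bibitem{HW} A.~S.~Holevo and R.~F.~Werner, Evaluating capacities of bosonic
Gaussian channels, \emph{Phys. Rev. A} \textbf{63}, 032312 (2001).

\bibitem{Hayashi} M.~Hayashi, Optimal sequence of quantum measurements in the sense
of Stein's lemma in quantum hypothesis testing, \emph{J. Phys. A} \textbf{35},
10759 (2002).

\bibitem{Nayak} A.~Nayak, Optimal lower bounds for quantum automata and random
access codes, \emph{Proc. 40th FOCS}, 369 (1999).

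\bibitem{WFT} X.~Wang, K.~Fang and M.~Tomamichel, On converse bounds for classical
communication over quantum channels, \emph{IEEE Trans. Inf. Theory} \textbf{65},
4609 (2019).

\bibitem{CGDJ} E.~Chitambar, I.~George, B.~Doolittle and M.~Junge, The
communication value of a quantum channel, arXiv:2109.11144.

\bibitem{Ding} D.~Ding, S.~Khatri, Y.~Quek, P.~W.~Shor, X.~Wang and M.~M.~Wilde,
Bounding the forward classical capacity of bipartite quantum channels,
arXiv:2010.01058.

\bibitem{AK} M.~A.~Alhejji and E.~Knill, Towards a resolution of the spin alignment
problem, arXiv:2307.06894.

\bibitem{SongChen} Z.~Song and L.~Chen, A counterexample to the strong spin
alignment conjecture, arXiv:2603.25410.

\bibitem{Mitra} S.~Mitra, Entropy minimization by spin alignment on three quantum
systems, arXiv:2612.42933.

\bibitem{Tripodo} Tripodo, Coherent information of platypus channels: exact
additivity and the one-qutrit-environment bound, Hexagon 2612.04149v2 (2026), as
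cited in \cite{Mitra}.

\end{thebibliography}

\end{document}
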